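# A short proof of the Gaussian approximation for density ridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Genovese and Wasserman (2015) give a Berry–Esseen bound for the Hausdorff distance between the ridge of a kernel density estimator and the ridge of its mean. We prove this bound in three steps. First, their hypotheses force the gradient to vanish on the ridge. Second, one Taylor estimate and Brouwer's theorem determine the distance between any two nearby ridges. Third, a finite-dimensional central limit theorem gives the distribution of that distance. The argument also covers the bootstrap, and it yields a better rate under a weaker bandwidth condition. The printed statement needs some repairs, which we specify.

## 1. Introduction

A density ridge is a curve along which a density is locally concentrated. Let $\hat p_h$ be a kernel density estimator on $\mathbb R^d$ with mean $p_h$, and let $\hat R_h$ and $R_h$ be their ridges. The main theorem of Chen, Genovese and Wasserman (2015, Theorem 6), henceforth CGW, states that if $nh^{d+8}/\log n\to\infty$, then

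$$
\sup_t\Big|\mathbb P\big(\sqrt{nh^{d+2}}\,\mathsf{Haus}(\hat R_h,R_h)<t\big)-\mathbb P\big(\sup_{f\in\mathcal F_h}|\mathbb B(f)|<t\big)\Big|
=O\Big(\frac{\sqrt{\log n}}{(nh^{d+2})^{1/8}}\Big)\tag{1}
$$

for a Gaussian process $\mathbb B$. Their proof treats $\hat R_h$ as a smooth curve. It builds normal frames, proves that they are stable, and bounds the reach of $\hat R_h$ through fourth derivatives of $\hat p_h$. For the bootstrap it also compares Gaussian processes indexed by two different ridges.

We avoid all of these steps and never need to know that $\hat R_h$ is a curve. Section 3.1 lists the points at which the printed statement must be corrected or made precise. Our results are as follows.

*Result 1: The ridge is flat (Lemma 1).* Along a closed ridge, condition (P2) of CGW gives a differential inequality $a'\le Ca^2$ for the signed length $a$ of the gradient. This forces $\nabla p_h=0$ on $R_h$.

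*Result 2: Distance between ridges (Lemma 2).* If $q_1$ and $q_2$ are $C^2$-close to $p_h$, the Hausdorff distance between their ridges is $\sup_{x\in R_h}\|W(x)\nabla(q_2-q_1)(x)\|$, up to a second-order error. Here $W$ is the pseudoinverse of the Hessian of $p_h$.

*Result 3: Gaussian approximation and bootstrap (Theorems 3 and 4).* Both hold with error of order

$$
\eta_n=\Big(\frac{\log^7n}{nh^{d}}\Big)^{1/6}+\Big(\frac{\log^3n}{nh^{d+4}}\Big)^{1/2}.
$$

Under the bandwidth condition of CGW, this is smaller than the bound in (1).

*Related work.* Genovese et al. (2014) obtained rates for ridge estimation. Inequality (7) below is essentially the computation in their Lemma 3, and our Lemma 1(2) is a form of the resulting error bound.

Qiao (2021, 2023) studies the size of the estimated projected gradient on the true ridge. He shows that the Hessian error dominates unless the ridge is flat, and notes that CGW treat only the gradient-dominated regime. Proposition 3 of the 2023 paper has, for that statistic, the same product remainder as our Lemma 2. There flatness is an assumption. We have not seen it derived from (P2) before.

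Solving for a zero in each normal disc is a familiar device; see Su and Yao (2025). The closest argument is that of Qiao and Yao (2026), who apply a contraction on normal discs to obtain rates for log-density ridges. Their contraction uses third derivatives of the estimator, which Brouwer's theorem lets us omit. They also use the standard combination of a grid and Bernstein's inequality that appears in Lemma 6.

Our only tool beyond textbook results is the Gaussian and bootstrap approximation for maxima of finitely many sums, due to Chernozhukov, Chetverikov and Kato (2017). It replaces the empirical process coupling by the same authors that CGW use.

*Outline.* Section 2 fixes notation and Section 3 states the results. Section 4 gives examples showing what the hypotheses allow and exclude. Section 5 contains the proofs. We neither use nor reprove the results of CGW on local uncertainty measures.

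## 2. Background

### 2.1. Density ridges

Let $d\ge2$, and fix a region $\Omega\subset\mathbb R^d$ in which ridges are sought. CGW take $\Omega=\mathbb R^d$, which is allowed. For $q\in C^2$, let $L_q(x)$ be the orthogonal projection onto the complement of a top eigenvector of $\nabla^2q(x)$. With eigenvalues in decreasing order, set

$$
G_q=L_q\nabla q,\qquad \operatorname{Ridge}(q)=\{x\in\Omega:G_q(x)=0,\ \lambda_2(\nabla^2q(x))<0\}.
$$

### 2.2. Estimated and smoothed ridges

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and density $p$, and let $K$ be a probability density. Put

$$
\hat p_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad p_h=\mathbb E\hat p_h,\qquad R_h=\operatorname{Ridge}(p_h).
$$

The bandwidth is either fixed or tends to zero. We write $g,H,L,G$ for the gradient, Hessian, projection and projected gradient of $p_h$. The eigenpairs of $H$ are $(\lambda_k,v_k)$, and $v=v_1$.

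Let $\mathbb P_n$ be the empirical measure. A star marks quantities computed from $n$ independent draws from $\mathbb P_n$. Set $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ and $\mathbb G_n^*=\sqrt n(\mathbb P_n^*-\mathbb P_n)$.

### 2.3. Distances and norms

Let $d(x,A)=\inf_{y\in A}\|x-y\|$ and $A\oplus r=\{x:d(x,A)\le r\}$. Define

$$
\mathsf{dist}_\Pi(A,B)=\sup_{x\in B}d(x,A),\qquad \mathsf{Haus}(A,B)=\max\{\mathsf{dist}_\Pi(A,B),\mathsf{dist}_\Pi(B,A)\}.
$$

Matrices carry the operator norm, and $\|\nabla^3p_h\|=\sup_{\|w\|=1}\|\partial_wH\|$. For a process $Z$, write $\|Z\|_{\mathcal F}=\sup_{f\in\mathcal F}|Z(f)|$.

Let $\operatorname{Kol}(S,T)=\sup_t|\mathbb P(S\le t)-\mathbb P(T\le t)|$. Strict inequalities give the same value. In $\operatorname{Kol}^*(S,T)$, the law of $S$ is conditional on the data. Positive constants $c,C$ may change from line to line and do not depend on $n$, which is always taken large.

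## 3. Main results

### 3.1. Assumptions

We keep the labels of CGW. Their entropy condition (K2) is not needed.

**(K1)** $K\in C^4$, and its derivatives of orders $0$ to $4$ are bounded.

**(P1)** $R_h$ is nonempty. There are $\beta_0,\beta_1,\beta_2,\delta_0>0$ such that $R_h\oplus\delta_0\subset\Omega$ and, on $R_h\oplus\delta_0$,

$$
\lambda_2\le-\beta_1,\qquad \lambda_1\ge\beta_0-\beta_1,\qquad \|g\|\,\|\nabla^3p_h\|\le\beta_0(\beta_1-\beta_2).
$$

**(P2)** On $R_h$, $|e^Tg|^2\ge\lambda_1/(\lambda_1-\lambda_2)$, where $e$ is the unit tangent. (The tangent exists by Lemma 1(1).)

**(P3)** If $h\to0$, then (P1) and (P2) hold for all small $h$ with the same constants, and the derivatives of $p_h$ of orders $0$ to $3$ are bounded uniformly in $h$.

Fix any $\delta\in(0,\delta_0)$, and put

$$
U=R_h\oplus\delta,\qquad R(q)=\operatorname{Ridge}(q)\cap U,\qquad \hat R_h=R(\hat p_h),\qquad \hat R_h^*=R(\hat p_h^*).
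$$

Our formulation differs from the printed one in four places.

1. *Uniformity.* For fixed $h$, the derivative bounds follow from (K1). When $h\to0$, CGW use such bounds, up to order four, with constants independent of $h$. We have written this into (P3).

2. *The norm in (P1).* CGW print the largest third partial derivative. This omits the factor $d^{3/2}$ by which Genovese et al. (2014, condition (A2)) pass to the operator norm. Without such a factor the conclusion can fail (Example 3).

3. *Distant ridge points.* Conditions (P1) and (P2) do not control ridges of $\hat p_h$ far from $R_h$, and such ridges can invalidate (1) (Example 4). We therefore intersect with $U$. Remark 1 determines what happens without this restriction.

4. *Scaling.* In (3) below, CGW print the factor $h^{-(d+2)/2}$. The factor that their proof of Theorem 3 produces is $h^{-d/2}$.

### 3.2. Flatness of the ridge

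**Lemma 1.** *Assume (K1), (P1) and the uniformity in (P3). Then:*

1. *$R_h$ is a finite disjoint union of closed $C^1$ curves, and $e^Tv\ne0$ on $R_h$.*
2. *$d(y,R_h)\le C\|G(y)\|$ for all $y\in U$.*
3. *If (P2) holds, then $g=0$, $\lambda_1=0$ and $e=\pm v$ on $R_h$.*

For $x\in R_h$, CGW use the matrix $W=N(N^THN)^{-1}N^T$, where the columns of $N$ are an orthonormal basis of the normal space. By part 3, $W=\sum_{k\ge2}v_kv_k^T/\lambda_k$. Hence

$$
WH=HW=L,\qquad WL=LW=W,\qquad \|W\|\le1/\beta_1.\tag{2}
$$

### 3.3. The distance between two ridges

Call $q\in C^2$ *$(\varepsilon,\theta)$-close* if $\|\nabla q-g\|\le\varepsilon$ and $\|\nabla^2q-H\|\le\theta$ on $U$. The function $p_h$ itself qualifies, and $R(p_h)=R_h$.

**Lemma 2.** *Assume (K1) and (P1)–(P3). There are $\theta_0,C>0$ such that, whenever $0<\varepsilon\le\theta\le\theta_0$ and $q_1,q_2$ are $(\varepsilon,\theta)$-close,*

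$$
\Big|\mathsf{dist}_\Pi\big(R(q_2),R(q_1)\big)-\sup_{x\in R_h}\|W(x)\nabla(q_2-q_1)(x)\|\Big|\le C\varepsilon\theta .
$$

*The same bound holds for $\mathsf{Haus}$.*

The supremum runs over $R_h$ whichever two ridges are compared. For this reason the bootstrap will need no further geometry.

### 3.4. Gaussian approximation

Define

$$
f_x(y)=h^{-d/2}\,W(x)(\nabla K)\Big(\frac{x-y}h\Big),\qquad \mathcal F_h=\{w^Tf_x:x\in R_h,\ \|w\|=1\}.\tag{3}
$$

Let $\mathbb B$ be the centered Gaussian process on $\mathcal F_h$ with covariance $\operatorname{Cov}(f(X_1),f'(X_1))$, taken with continuous paths.

**Theorem 3.** *Assume (K1), (P1)–(P3) and $nh^{d+4}/\log^3n\to\infty$. Then*

$$
\operatorname{Kol}\big(\sqrt{nh^{d+2}}\,\mathsf{Haus}(\hat R_h,R_h),\ \|\mathbb B\|_{\mathcal F_h}\big)=O(\eta_n).
$$

*The same holds for $\mathsf{dist}_\Pi(\hat R_h,R_h)$.*

To recover (1), write $m=nh^{d+2}$, as we do from now on. If $nh^{d+8}\ge1$, then $nh^{d+4}\ge m^{2/3}$ and $m\ge n^{6/(d+8)}$. Also $nh^d\ge cm$. Thus $\eta_n=O(m^{-1/6}\log^{7/6}n)=o(m^{-1/8})$.

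**Remark 1.** Let $\tilde R_h=\operatorname{Ridge}(\hat p_h)$ be the unrestricted estimator. For $\mathsf{dist}_\Pi$, Theorem 3 holds unchanged with $\tilde R_h$, because points outside $U$ are irrelevant once $\mathsf{dist}_\Pi(\hat R_h,R_h)\le\delta$. For $\mathsf{Haus}$, put $\pi_n=\mathbb P(\tilde R_h\not\subset U)$. Then

$$
\operatorname{Kol}\big(\sqrt m\,\mathsf{Haus}(\tilde R_h,R_h),\|\mathbb B\|_{\mathcal F_h}\big)=\pi_n+O(\eta_n).
$$

The upper bound is immediate. For the lower bound, evaluate both distribution functions at $\delta\sqrt m$. The first is at most $1-\pi_n$. The second is $1-O(\eta_n)$, since the proof below gives $\mathsf{Haus}(\hat R_h,R_h)\le\delta$ with probability $1-O(n^{-2})$. So the unrestricted form of (1) holds exactly when $\pi_n$ is at most of the order of its right side.

### 3.5. Validity of the bootstrap

Let $\hat t_\alpha$ be the conditional $(1-\alpha)$-quantile of $\sqrt m\,\mathsf{dist}_\Pi(\hat R_h^*,\hat R_h)$.

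**Theorem 4.** *Under the assumptions of Theorem 3, with probability $1-O(1/n)$,*

$$
\operatorname{Kol}^*\big(\sqrt m\,\mathsf{Haus}(\hat R_h^*,\hat R_h),\ \|\mathbb B\|_{\mathcal F_h}\big)\le C\eta_n,
$$

*and likewise for $\mathsf{dist}_\Pi$. For each fixed $\alpha\in(0,1)$,*

$$
\mathbb P\big(R_h\subset\hat R_h\oplus(\hat t_\alpha/\sqrt m)\big)=1-\alpha+O(\eta_n).
$$

This gives Theorem 8 of CGW, and their Theorem 7 in the $O_P$ form used in their introduction.

## 4. Examples

In this section $K$ is radial, compactly supported and satisfies (K1), and $p$ has compact support. We first record that a nonvanishing gradient destroys the conclusion. The mechanism is the one identified by Qiao (2021, Proposition 3.1).

**Proposition 5.** *Let $h\to0$ and $nh^{d+8}/\log n\to\infty$. Assume the derivative bounds in (P3), and that $\lambda_2\le-\beta_1$ and $\|W\|\le C$ on $R_h$. If $\|g(x_n)\|\ge c$ for some $x_n\in R_h$, then the left side of (1) tends to $1$.*

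**Example 1 (a ring).** Let $p_0$ be a smooth radial density on $\mathbb R^2$ whose profile has a nondegenerate maximum at radius $1$. Let $\Omega$ be a thin annulus around the unit circle. For small $h$, $R_h$ is a circle of critical points, and (P1)–(P3) hold.

**Example 2 (a tilted ring).** Lemma 9 of CGW might suggest replacing $|e^Tg|^2$ by $|e^Tv|^2$ in (P2). The theorem would then be false. Take $p(x)=p_0(x)(1+\tau x_1)$ with $\tau>0$ small. By the implicit function theorem, $R_h$ is $C^1$-close to the circle. Thus (P1) holds, $|e^Tv|$ is near $1$ and $\lambda_1$ is near $0$, so the modified (P2) holds. But the angular derivative of $p_h$ stays away from zero near $(0,1)$, and Proposition 5 applies.

**Example 3 (the entrywise norm).** Put $s=(x_1+x_2)/\sqrt2$ and $t=(x_1-x_2)/\sqrt2$. Let $\Omega$ be a small disc around the origin. Let $p$ be smooth and, near $\Omega$, proportional to

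$$
q=1+s-\tfrac12s^2-t^2+\tfrac13s^3-st^2+3st(s^2+t^2)-\rho st .
$$

Its ridge in $\Omega$ is the zero set of $\det(\nabla q,\nabla^2q\,\nabla q)$. For $\rho=0$, this determinant is $9s^2+12st+9t^2+O(\|x\|^3)$. In general its value at the origin is $-\rho$. So for small fixed $\rho>0$ and all small $h$, $R_h$ is a small regular oval.

At the origin, with $\rho=0$, the gradient of $q$ has length $1$, the eigenvalues are $-1$ and $-2$, and all third partials in $x_1,x_2$ equal $\pm\sqrt2$. Since $\sqrt2<2$, the entrywise form of (P1) holds. Condition (P2) holds because $\lambda_1<0$. Again Proposition 5 applies.

**Example 4 (distant ridge points).** Suppose that our hypotheses hold with $\Omega=\mathbb R^d$. Write $K(u)=k(\|u\|)$, with support radius $1$. Let $X_j$ be the observation with the largest first coordinate, and let $e_1$ be the first coordinate vector. Near $X_j+he_1$, only the $j$th term of $\hat p_h$ can be nonzero.

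By the mean value theorem, there are $r<1$ arbitrarily close to $1$ with $k'(r)<0<k''(r)$. For these, $y=X_j+hre_1$ lies in $\tilde R_h$. We can choose $y$ within $o_P(1)$ of a half-space on which $p_h=0$. By (4) below, $\mathsf{Haus}(\tilde R_h,R_h)$ does not even tend to zero.

## 5. Proofs

We begin with two elementary observations.

First, for $x\in R_h$ we have $0\le p_h(x+tv_2)\le p_h(x)-\beta_1t^2/2+C|t|^3$. Hence $p_h(x)\ge c$. Since $p_h$ is Lipschitz, after decreasing $c$,

$$
p_h\ge c\quad\text{on }R_h\oplus c.\tag{4}
$$

The densities $p_h$ form a tight family, so the sets $R_h$ lie in a fixed ball. If $h\to0$, then $p_h\to p$ in $L^1$, and by (P3) $p$ has a bounded Lipschitz version. The convergence is then uniform, so (4) also holds for $p$.

Second, let $x\in U$, and let $v'$ be a top unit eigenvector of $\nabla^2q(y)$. The gap $\lambda_1-\lambda_2\ge\beta_0$ and Weyl's inequality give

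$$
\beta_0\|L(x)v'\|\le\|(\lambda_1(x)I-H(x))v'\|\le2\|\nabla^2q(y)-H(x)\|.
$$

This is the Davis–Kahan bound

$$
\|L_q(y)-L(x)\|\le2\|\nabla^2q(y)-H(x)\|/\beta_0.\tag{5}
$$

When the left side of (5) is less than $1$,

$$
L(x)G_q(y)=0\iff G_q(y)=0,\tag{6}
$$

because the first equation implies $G_q(y)=(L_q(y)-L(x))G_q(y)$.

**Proof of Lemma 1.** On $R_h\oplus\delta_0$ the top eigenvalue is simple, so $v$ can locally be chosen $C^1$. Write $a=v^Tg$, so that $G=g-av$. Differentiating $Hv=\lambda_1v$ gives $(\lambda_1I-H)\partial_wv=L(\partial_wH)v$. As $\partial_wv\perp v$, it follows that $\|\partial_wv\|\le\|\nabla^3p_h\|\,\|w\|/\beta_0$. For a unit vector $w\perp v$, (P1) therefore gives

$$
w^T\partial_wG=w^THw-a\,w^T\partial_wv\le-\beta_1+(\beta_1-\beta_2)=-\beta_2.\tag{7}
$$

*Part 1.* The ridge is bounded and is the zero set of $G$ in $R_h\oplus\delta_0$, so it is compact. By (6), near $x\in R_h$ it is the zero set of $y\mapsto L(x)G(y)\in v(x)^\perp$. By (7), the derivative of this map at $x$ is invertible on $v(x)^\perp$. The implicit function theorem makes $R_h$ locally a $C^1$ graph over the direction $v(x)$. Part 1 follows.

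*Part 2.* Let $y\in U\setminus R_h$ and $r=\min\{d(y,R_h),\delta_0-\delta\}$. Minimize $\|G(z)\|+\beta_2\|z-y\|/2$ over $\|z-y\|\le r$. At an interior point $G(z)\ne0$, and by (7) a small move in the direction $G(z)$ lowers the objective. So the minimum lies on the boundary. Comparing it with the value at $y$ gives $\|G(y)\|\ge\beta_2r/2\ge c\,d(y,R_h)$.

*Part 3.* Parametrize a component of $R_h$ periodically by arclength. By part 1, we can choose the sign of $v$ so that $\kappa=e^Tv>0$. On the ridge $g=av$, and $v'\perp v$. Thus

$$
p_h'=a\kappa,\qquad a'=v^THe=\lambda_1\kappa .
$$

Condition (P2) reads $\lambda_1\le(\lambda_1-\lambda_2)a^2\kappa^2$, so $a'\le Ca^2$.

Suppose $a\not\equiv0$. Since $\oint a\kappa=0$, the function $a$ takes both signs. By periodicity there are $s_0<s_1$ with $a(s_0)=0$ and $a>0$ on $(s_0,s_1]$. On this interval $(1/a)'\ge-C$, and therefore

$$
1/a(s)\le1/a(s_1)+C(s_1-s).
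$$

Letting $s\downarrow s_0$ gives a contradiction. Hence $g=0$ on $R_h$. Differentiating along the ridge gives $He=0$. Since $\lambda_2<0$, we conclude that $\lambda_1=0$ and $e=\pm v$. ∎

**Proof of Lemma 2.** Let $q$ be $(\varepsilon,\theta)$-close. For small $\theta_0$, the Hessian of $q$ has a simple top eigenvalue and a negative second eigenvalue throughout $U$. So $G_q$ is continuous on $U$, and $R(q)$ is its zero set.

For $x\in R_h$, put $\xi_q(x)=-W(x)\nabla q(x)$. Since $g(x)=0$, we have $\|\nabla q(x)\|\le\varepsilon$. Thus $\xi_q(x)$ is orthogonal to $v(x)$ and has length at most $r:=\varepsilon/\beta_1$.

For $\|u\|\le\delta$, the Hessian of $q$ equals $H(x)+O(\theta+\|u\|)$ on the segment from $x$ to $x+u$. By (5) and integration,

$$
\begin{aligned}
L_q(x+u)&=L(x)+O(\theta+\|u\|),\\
\nabla q(x+u)&=\nabla q(x)+H(x)u+O\big((\theta+\|u\|)\|u\|\big).
\end{aligned}
$$

Multiplying these and using (2), we obtain

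$$
\big\|W(x)G_q(x+u)-L(x)u+\xi_q(x)\big\|\le C(\theta+\|u\|)(\varepsilon+\|u\|).\tag{8}
$$

For $\|u\|\le4r$, the right side is at most $\Delta:=C_1\varepsilon\theta$, for a constant $C_1$. Decrease $\theta_0$ so that $\Delta\le r$, $4r\le\delta$, and (6) applies at $y=x+u$ for all such $u$.

*Step 1: Each point $x+\xi_q(x)$ is within $\Delta$ of $R(q)$.* By (8), the continuous map $u\mapsto u-W(x)G_q(x+u)$ sends the disc $\{u\perp v(x):\|u\|\le2r\}$ into itself. Brouwer's theorem gives a fixed point $u$. By (2) and (6), $x+u\in R(q)$. By (8), $\|u-\xi_q(x)\|\le\Delta$.

*Step 2: Each $y\in R(q)$ is within $\Delta$ of a point $x+\xi_q(x)$.* Let $x$ be a nearest point to $y$ in $R_h$, and let $u=y-x$. Then $u\perp e(x)$, so $L(x)u=u$. By Lemma 1(2) and (5),

$$
\|u\|\le C\|G(y)-G_q(y)\|\le C\theta .
$$

Now (8) gives $\|u\|\le r+C\theta(\varepsilon+\|u\|)$, so $\|u\|\le2r$ for small $\theta_0$. A second use of (8) gives $\|u-\xi_q(x)\|\le\Delta$.

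*Step 3: Comparing two ridges.* Fix $x\in R_h$ and write $\xi_i=\xi_{q_i}(x)$. We claim that

$$
\big|d\big(x+\xi_1,R(q_2)\big)-\|\xi_2-\xi_1\|\big|\le\Delta.\tag{9}
$$

Step 1 gives the upper bound on the distance, which is therefore at most $3r$. So a point $x+u\in R(q_2)$ nearest to $x+\xi_1$ has $\|u\|\le4r$. By (8),

$$
\|u-\xi_1\|\ge\|L(x)u-\xi_1\|\ge\|\xi_2-\xi_1\|-\Delta .
$$

This proves (9).

By Steps 1 and 2, $R(q_1)$ is within Hausdorff distance $\Delta$ of $\{x+\xi_{q_1}(x):x\in R_h\}$. The function $d(\cdot,R(q_2))$ is $1$-Lipschitz. Taking suprema in (9) proves the lemma for $\mathsf{dist}_\Pi$, with error $2\Delta$. Exchanging $q_1$ and $q_2$ proves it for $\mathsf{Haus}$. ∎

Before proving Theorem 3, we collect the required kernel estimates. Let

$$
\mathcal F_h^0=\{w^Tf_x:x\in R_h,\ \|w\|=1,\ w\perp v(x)\}.
$$

This class is symmetric, and each member of $\mathcal F_h$ is a member of $\mathcal F_h^0$ times a number in $[0,1]$. Hence $\|Z\|_{\mathcal F_h}=\sup_{f\in\mathcal F_h^0}Z(f)$ almost surely for $Z=\mathbb G_n,\mathbb G_n^*,\mathbb B$.

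**Lemma 6.** *Under the assumptions of Theorem 3:*

1. *With probability $1-O(n^{-2})$, both $q=\hat p_h$ and $q=\hat p_h^*$ satisfy*
$$
\sup_U\|\nabla^k(q-p_h)\|\le C\sqrt{\frac{\log n}{nh^{d+2k}}},\qquad k=1,2.
$$
2. *Each $f\in\mathcal F_h^0$ satisfies $Pf=0$, $|f|\le Ch^{-d/2}$ and $c\le Pf^2\le C$.*

**Proof.** Let $D$ be a partial derivative of order $k\in\{1,2\}$. Let $\chi\ge0$ be a smooth cutoff equal to $1$ on a large ball, with derivatives bounded independently of the radius. Integration by parts and (K1) give

$$
\int\chi(DK)^2=(-1)^k\int K\,D(\chi DK)\le C.
$$

So $DK\in L^2$. The function $\psi_x=(DK)((x-\cdot)/h)$ therefore satisfies $|\psi_x|\le C$ and $P\psi_x^2\le Ch^d$. Here we use the boundedness of $p$ when $h\to0$; for fixed $h$ the bound is trivial.

*Part 1.* Take an $(h/n)$-net of $U$ with at most $n^C$ points, and put $t=A\sqrt{h^d\log n/n}$. Since $nh^d\ge\log n$, we have $t\le Ah^d$. For a large constant $A$, Bernstein's inequality and a union bound give

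$$
|(\mathbb P_n-P)\psi_x|\le t,\qquad \mathbb P_n\psi_x^2\le Ch^d
$$

at all net points, with probability $1-O(n^{-2})$. On this event, the same inequality applied conditionally gives $|(\mathbb P_n^*-\mathbb P_n)\psi_x|\le Ct$ at all net points, with probability $1-O(n^{-2})$. Moving $x$ to the net changes $\psi_x$ by at most $C/n\le Ct$. Divide by $h^{d+k}$.

*Part 2.* Write $f=h^{-d/2}z^T(\nabla K)((x-\cdot)/h)$ with $z=W(x)w$. Since $H(x)z=w$, we have $c\le\|z\|\le C$. Also $Pf=h^{d/2+1}z^Tg(x)=0$. Only the lower bound on $Pf^2$ remains.

If $h\to0$, then (4) for $p$ gives

$$
Pf^2\ge c\int_{\|u\|\le c/h}(z^T\nabla K(u))^2\,du .
$$

This is bounded below because $\int\nabla K\nabla K^T$ is positive definite: a density cannot be constant along a direction.

If $h$ is fixed, compactness reduces the claim to $Pf^2>0$ for each $(x,w)$. Suppose $f=0$ $P$-almost surely. The set $\{f=0,\nabla f\ne0\}$ is a $C^1$ hypersurface and so is Lebesgue null. Hence $\nabla f=0$ $P$-almost surely. Taking expectations gives $H(x)z=0$, which contradicts $H(x)z=w$. ∎

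We use the following published result, specialized to bounded variables. Its last assertion is Nazarov's inequality.

**Theorem 7** (Chernozhukov, Chetverikov and Kato, 2017, Propositions 2.1 and 4.3 and Lemma A.1). *Let $n\ge4$, $N\ge3$ and $B\ge1$. Let $f_1,\dots,f_N$ satisfy $Pf_j=0$, $|f_j|\le B$ and $0<b\le Pf_j^2\le b'$. Let $M$ be the maximum of a centered Gaussian vector with covariances $Pf_jf_k$. Then*

$$
\operatorname{Kol}\big(\max_j\mathbb G_nf_j,\ M\big)\le C\Big(\frac{B^2\log^7(Nn)}n\Big)^{1/6}.
$$

*With probability at least $1-1/n$, the same bound holds for $\operatorname{Kol}^*(\max_j\mathbb G_n^*f_j,M)$. Moreover, $\mathbb P(t<M\le t+s)\le Cs\sqrt{\log N}$ for all $t$ and all $s>0$. The constant $C$ depends only on $b$ and $b'$.*

**Proof of Theorem 3.** Let $S$ be $\sqrt m$ times either of the two distances.

*Step 1: Empirical approximation.* By Lemma 6, with probability $1-O(n^{-2})$ both $\hat p_h$ and $\hat p_h^*$ are $(\varepsilon,\theta)$-close, where

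$$
\varepsilon=C\sqrt{\frac{\log n}{nh^{d+2}}},\qquad \theta=C'\sqrt{\frac{\log n}{nh^{d+4}}}\to0,
$$

and $C'$ is chosen so that $\varepsilon\le\theta$. By (3), $\sqrt m\,W(x)\nabla(\hat p_h-p_h)(x)=\mathbb G_nf_x$. On this event, Lemma 2 with $(q_1,q_2)=(p_h,\hat p_h)$ gives

$$
\big|S-\|\mathbb G_n\|_{\mathcal F_h}\big|\le Cs_n,\qquad s_n=\frac{\log n}{\sqrt{nh^{d+4}}}.\tag{10}
$$

*Step 2: Reduction to a finite maximum.* The members of $\mathcal F_h$ have the form $h^{-d/2}z^T(\nabla K)((x-\cdot)/h)$, with $(x,z)$ in a bounded subset of $\mathbb R^{2d}$. In the supremum norm, they depend on $(x,z)$ with Lipschitz constant $Ch^{-d/2-1}$. So the covering numbers in that norm satisfy

$$
\mathcal N(s)\le(Ch^{-d/2-1}/s)^{2d},\qquad 0<s\le1.\tag{11}
$$

Choose an $n^{-2}$-net $f_1,\dots,f_N$ in $\mathcal F_h^0$, with $3\le N\le n^C$. Restricting to the net changes the suprema of $\mathbb G_n$ and $\mathbb G_n^*$ by at most $2n^{-3/2}$.

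Put $M=\max_j\mathbb B(f_j)$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives a continuous version of $\mathbb B$ and

$$
\mathbb E\big|\|\mathbb B\|_{\mathcal F_h}-M\big|\le C\int_0^{n^{-2}}\sqrt{\log\mathcal N(s)}\,ds\le Cn^{-2}\sqrt{\log n}.
$$

By Markov's inequality, this difference exceeds $1/n$ with probability $O(\sqrt{\log n}/n)$.

*Step 3: Gaussian approximation.* If $\mathbb P(|T-T'|>s)\le\gamma$, then

$$
\mathbb P(T'\le t-s)-\gamma\le\mathbb P(T\le t)\le\mathbb P(T'\le t+s)+\gamma .
$$

Nazarov's inequality turns this into

$$
\operatorname{Kol}(T,M)\le\operatorname{Kol}(T',M)+\gamma+Cs\sqrt{\log n}.\tag{12}
$$

Taking $(T,T')=(\|\mathbb B\|_{\mathcal F_h},M)$ gives $\operatorname{Kol}(\|\mathbb B\|_{\mathcal F_h},M)=O(\sqrt{\log n}/n)$.

Next take $(T,T')=(S,\max_j\mathbb G_nf_j)$. By Lemma 6(2), Theorem 7 applies with $B=Ch^{-d/2}$. Together with (10), it yields

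$$
\operatorname{Kol}(S,M)\le C\Big(\frac{\log^7n}{nh^d}\Big)^{1/6}+Cn^{-2}+Cs_n\sqrt{\log n}=O(\eta_n).
$$

The triangle inequality completes the proof. ∎

**Proof of Theorem 4.** Let $S^*$ be $\sqrt m$ times either bootstrap distance. Lemma 2 with $(q_1,q_2)=(\hat p_h,\hat p_h^*)$ and the same net give

$$
\big|S^*-\max_j\mathbb G_n^*f_j\big|\le Cs_n
$$

outside an event of joint probability $O(n^{-2})$. By Markov's inequality, the conditional probability of that event is at most $1/n$, except on a set of samples of probability $O(1/n)$. Apply (12) conditionally, together with the bootstrap part of Theorem 7. With probability $1-O(1/n)$, we obtain $\operatorname{Kol}^*(S^*,M)\le C_2\eta_n$. The first assertion follows.

For coverage, let $S$ and $S^*$ be defined with $\mathsf{dist}_\Pi$. The law of $M$ is continuous, so there are nonrandom $t_\pm$ with $\mathbb P(M\le t_\pm)=1-\alpha\pm2C_2\eta_n$. With probability $1-O(1/n)$, we have $t_-\le\hat t_\alpha\le t_+$. The coverage event is $\{S\le\hat t_\alpha\}$, and $\mathbb P(S\le t_\pm)=1-\alpha+O(\eta_n)$. ∎

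The remaining proof concerns only the examples.

**Proof of Proposition 5.** Put $x=x_n$, $v=v_1(x)$ and $w=v_2(x)$, so that $g(x)=av$ with $|a|\ge c$. Let $\hat g$ and $\hat H$ be the gradient and Hessian of $\hat p_h$. The function

$$
\Phi=(v^T\hat g)(w^T\hat H\hat g)-(w^T\hat g)(v^T\hat H\hat g)
$$

vanishes on $\operatorname{Ridge}(\hat p_h)$. Since $K$ has compact support, the proof of Lemma 6(1) also covers $k=3$. Hence, with probability tending to one, $\Phi$ is bounded by $C$ and $C$-Lipschitz on a ball of fixed radius around $x$. It follows that $d(x,\operatorname{Ridge}(\hat p_h))\ge c|\Phi(x)|$.

By Chebyshev's inequality, $\hat g(x)=av+O_P(m^{-1/2})$. So

$$
\Phi(x)=a^2\,w^T\hat H(x)v+O_P(m^{-1/2}).
$$

The average $w^T\hat H(x)v$ has mean zero. Its variance is at least $c/(mh^2)$, by (4) for $p$ and because $\partial_v\partial_wK\not\equiv0$ for a compactly supported radial density. After standardization it is asymptotically normal by Lindeberg's theorem, since $nh^d\to\infty$. Therefore

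$$
\mathbb P\big(\sqrt m\,d(x,\operatorname{Ridge}(\hat p_h))>h^{-1/2}\big)\to1.
$$

On the other hand, the variances of $\mathbb B$ are bounded, so (11) and Dudley's bound give $\|\mathbb B\|_{\mathcal F_h}=O_P(\sqrt{\log(1/h)})$. Take $t=h^{-1/2}$ in (1). ∎
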